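# Optimal General Sequential Contracts on Matroids Are NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study general contracts for an agent who probes elements of stochastic value one by one and then returns an independent set of a matroid. The principal sees only the total value of this set, and pays an arbitrary, not necessarily monotone, nonnegative function of it. Pashkovich, Skitsko and Xing studied linear contracts in this model and noted that it is unclear how even to write down a general one. We show that deciding whether the principal can reach a given utility is NEXP-complete, already for free matroids and two values per element. On such instances no deterministic polynomial time algorithm finds a $(2-\varepsilon)$-approximately optimal contract, and this needs no complexity assumption. For partition matroids with $n$ elements, approximating the optimal utility within $n^{1-\varepsilon}$ is NEXP-hard. Unconditionally, no deterministic polynomial time algorithm approximates it within $n/(\log n)^C$ for some constant $C$, while factor $n$ is easy. Finally, every $n^{1-\varepsilon}$-approximately optimal contract may need $2^{n^{\Omega(1)}}$ monotone pieces, and such contracts do not always have polynomial size circuits unless NEXP = PSPACE.

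## 1 Introduction

Consider a firm that hires an agent to assemble a portfolio. The agent examines opportunities one after another, pays for each examination, and finally hands over a feasible selection. The firm observes neither the examinations nor the composition of the portfolio. It observes the total value, and has to base the agent's pay on this one number.

The simplest arrangement is a fixed commission, i.e. a linear contract. However, the firm may commit to any payment schedule, and a well chosen schedule can be far more profitable. So the firm would like to know whether a good schedule can be computed, and whether it is short enough to be shown to the agent. We show that in the worst case the answer to both questions is no.

### 1.1 Sequential Model Description

We use the model of Pashkovich, Skitsko and Xing [15].

**Publicly Known Information.** We are given a matroid $\mathcal M=(E,\mathcal I)$ with $|E|=n$. Each element $i$ has a probing cost $c_i\ge 0$ and a random value $X_i\ge0$ with at most $m$ outcomes. The values are independent. All values, probabilities and costs are rational and written in binary. For $T\subseteq E$ we write $X(T)$ and $c(T)$ for the total value and the total cost.

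**Decisions of Principal and Agent.** The principal announces a *contract* $t:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. The agent adaptively probes a set $S$ of elements, paying their costs and learning their values. Then the agent returns any independent set $I\subseteq S$ and receives $t(X(I))$.

**Utility of Principal and Agent.** For a strategy $\pi$ of the agent, let
$$U_A(t,\pi):=\mathbb E[t(X(I))-c(S)],\qquad U_P(t,\pi):=\mathbb E[X(I)-t(X(I))].$$
Their sum is the *welfare*. A *best response* maximizes $U_A$ and, subject to that, $U_P$. We write $U_P(t)$ for the principal's utility under a best response, and $\mathrm{OPT}:=\max_t U_P(t)$. A contract is *$\varrho$-approximate* if $U_P(t)\ge \mathrm{OPT}/\varrho$.

### 1.2 Our Results

**Problem 1 (OGCPM: Optimal General Contract Problem on Matroids).** Given an instance as above and a rational number, decide whether $\mathrm{OPT}$ is at least this number.

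Our lower bounds use only two kinds of matroids. In a *free matroid* every set is independent. In a *one-class partition matroid* a set is independent if it has at most one element from a distinguished subset. Both kinds are laminar, so an optimal linear contract for them can be found in polynomial time [15].

We say that an algorithm *finds* a contract $t$ if, given the instance and a rational $x$, it outputs $t(x)$. This covers algorithms that output a table or a circuit. Throughout, $\varepsilon\in(0,1)$ is an arbitrary constant.

**Theorem 1.** *OGCPM is in NEXP for matroids with a polynomial time independence test. For free matroids and $m=2$ the following hold.*

*(a) OGCPM is NEXP-complete, and it is NEXP-hard to approximate $\mathrm{OPT}$ within the factor $2-\varepsilon$.*

*(b) No deterministic polynomial time algorithm finds a $(2-\varepsilon)$-approximate contract.*

Adding one matroid constraint makes the gap almost linear.

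**Theorem 2.** *For one-class partition matroids and $m=2$ the following hold.*

*(a) It is NEXP-hard to approximate $\mathrm{OPT}$ within the factor $n^{1-\varepsilon}$.*

*(b) There is a constant $C$ such that no deterministic polynomial time algorithm approximates $\mathrm{OPT}$ within the factor $n/(\log n)^C$ for all large $n$.*

Part (b) of both theorems is unconditional. The following simple observation shows that Theorem 2(b) is tight up to a polylogarithmic factor.

**Proposition 1.** *For every matroid given by an independence oracle, one can compute in deterministic polynomial time an $n$-approximate contract and an $n$-approximation of $\mathrm{OPT}$.*

Now let us turn to the question, raised in the last section of [15], of whether a general contract can be specified succinctly. We say that $t$ has *$N$ monotone pieces* if $\mathbb R_{\ge0}$ splits into $N$ intervals on each of which $t$ is monotone.

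**Theorem 3.** *For one-class partition matroids and $m=2$ the following hold.*

*(a) There are $\gamma>0$ and instances with arbitrarily large $n$ in which every $n^{1-\varepsilon}$-approximate contract needs at least $2^{n^\gamma}$ monotone pieces.*

*(b) If every instance has an $n^{1-\varepsilon}$-approximate contract that is computed, on the attainable totals, by a Boolean circuit of polynomial size, then NEXP = PSPACE.*

In particular, short tables and piecewise linear contracts with few segments can lose almost the whole factor $n$.

### 1.3 Our Techniques

We treat the total value as evidence of effort. The principal wants to pay for totals that a hardworking agent can reach, but a lucky agent may reach the same totals cheaply and collect a large rent. So the principal has to choose, among exponentially many totals, the ones she accepts. In Section 3 we show that an abstract version of this choice is NEXP-hard.

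It is routine to let the digits of a sum check a computation. The obstacle is that the principal is free to reward sums that fail the check. Such sums are available to the agent, and they may reveal exactly the private information that the reduction has to hide. Our main construction, in Section 4, removes this freedom. We add costly elements with which a lucky agent can reproduce *every* sum that fails the check, but cannot produce any additional sum that passes it. These elements are too expensive for the hardworking agent.

One copy of this construction gives Theorem 1. For Theorems 2 and 3 we use many copies with geometrically decreasing profit margins, where the agent who succeeds at one level plays the lucky agent for all later levels. Each copy is much smaller than the number of levels, which makes the gap almost linear.

### 1.4 Related Work

**Sequential Contracts.** Ezra, Feldman and Schlesinger [8] studied the case of rank one. They compute optimal linear contracts, and optimal general contracts for constantly many outcomes. For correlated values they prove NP-hardness of every constant factor approximation. Hoefer, Schecker and Schewior [13] let the payment depend on the chosen box. When the agent has no intrinsic values, they obtain the optimal welfare by paying the excess of the value over a threshold. Proposition 1 uses payments of the same form.

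The paper [15] introduced matroid constraints, building on Singla's solution of the agent's problem under linear contracts [17]. For general contracts, it shows that polynomially many independence queries do not determine $\mathrm{OPT}$ exactly. That argument hides a basis and changes the utility by an exponentially small amount. Our lower bounds hold for explicit matroids and for large approximation factors.

**Hardness in Contract Design.** Dütting, Roughgarden and Talgam-Cohen [7] consider explicitly listed actions and exponentially many outcomes. They prove NP-hardness of every constant factor approximation. In their model some optimal contract has only polynomially many nonzero payments, and Theorem 3(a) shows that this fails in ours. Query lower bounds for combinatorial contracts appear in [5]. Our geometric margins follow the equal revenue construction of [6].

**Persuasion with Evidence.** Choosing which evidence to accept is the problem of Glazer and Rubinstein [10]. Hoefer, Manurangsi and Psomas [12] proved that its explicit version is NP-hard to approximate within $2-\varepsilon$, by a reduction from Label Cover through bipartite vertex expansion. Lemma 3 below is a succinct relative of their result. Its proof uses hashing in the manner of Goldwasser and Sipser [11].

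## 2 Best Responses and Upper Bounds

We call an element *free* if its cost is zero.

**Lemma 1.** *Every contract has a deterministic best response that first probes all free elements, and that probes a costly element of deterministic value only at the very end and only if it is returned.*

*Proof.* A randomized best response is a mixture of deterministic strategies. All of them are optimal for the agent, and one of them is at least as good for the principal. Probing free elements early changes no utility. Postponing a deterministic element, or skipping it when it is not returned, changes no returned set and increases no cost. ∎

We always use such a best response. After every history of positive probability, its continuation is again a best response. The agent can always return the empty set. Hence, conditioned on the values of the free elements, the agent's utility is nonnegative and the principal's utility is at most the welfare.

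**Lemma 2.** *The maximum defining $\mathrm{OPT}$ is attained, and OGCPM is in NEXP for matroids with a polynomial time independence test.*

*Proof.* A *state* is a set of probed elements together with their values. There are at most $(m+1)^n$ states. Fix a deterministic strategy $\pi$, and consider the linear program with a variable $t(x)\geq 0$ for each attainable total and a variable $f(a)$ for each state. It maximizes $U_P(t,\pi)$ subject to the following constraints:

- $f(a)\ge t(X(I))$ for each independent set $I$ probed in the state $a$;
- $f(a)\ge -c_i+\mathbb E[f(a')]$ for each unprobed $i$, where $a'$ results from probing $i$;
- $U_A(t,\pi)\ge f(\varnothing)$.

By backward induction, $t$ extends to a feasible solution if and only if $\pi$ is optimal for the agent under $t$. The objective is bounded, so $\mathrm{OPT}$ is the largest value of these finitely many programs. Both $\pi$ and its program have exponential size, so we can guess $\pi$ and solve the program in exponential time. ∎

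*Proof of Proposition 1.* Let $i$ maximize $w:=\mathbb E[X_i]-c_i$ among the elements that are not loops. If there is no such element or $w\le0$, then no strategy has positive welfare and the zero contract is optimal. Otherwise, $\mathrm{OPT}\le nw$. Let $\tau>0$ satisfy $\mathbb E[(X_i-\tau)^+]=c_i$, with $\tau:=\infty$ if $c_i=0$, and let $t(x):=(x-\tau)^+$.

Modify a best response as follows. Whenever it is about to return a total below $\tau$, probe $i$ if it is still unprobed, and return the more valuable of $\{i\}$ and the planned set. The planned payment was zero, and a new probe earns exactly its cost in expectation. So the modified strategy is also optimal for the agent. It always gives the principal at least $\min(X_i,\tau)$, whose expectation is $w$. Thus $w\le U_P(t)\le\mathrm{OPT}\le nw$. ∎

## 3 Evidence Systems

**Definition 1.** An *evidence system* is a Boolean circuit $\mathcal C(\sigma,\theta,y,w)$. Its inputs are a bit $\sigma$, a *type* $\theta\in\{0,1\}^r$, a *message* $y\in\{0,1\}^\ell$ and a witness $w$. The *honest* and the *forgeable* messages of the type $\theta$ are
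$$H(\theta):=\{y:\exists w\ \mathcal C(1,\theta,y,w)=1\},\qquad F(\theta):=\{y:\exists w\ \mathcal C(0,\theta,y,w)=1\}.$$
A set $A$ of messages *separates* $\theta$ if $A\cap H(\theta)\ne\varnothing$ and $A\cap F(\theta)=\varnothing$. We write $\mathrm{sep}(A)$ for the probability that $A$ separates a uniformly random type.

We reduce from two-prover games. In such a game, a verifier draws $\rho\in\{0,1\}^R$ uniformly and sends the question $\varphi_i(\rho)$ to the prover $i\in\{1,2\}$. The provers reply with $a_1,a_2\in\{0,1\}^R$, and the verifier accepts or rejects $(\rho,a_1,a_2)$. The verifier is given by circuits. The *value* is the maximum acceptance probability when each answer depends only on the corresponding question.

**Proposition 2 ([2, 3, 4, 16]).** *Let $\Lambda\in\mathrm{NEXP}$. Given a string $\xi$ and an integer $\lambda\ge1$, one can compute in time $\mathrm{poly}(|\xi|,\lambda)$ a game whose value is $1$ if $\xi\in\Lambda$ and at most $2^{-\lambda}$ otherwise. If $\Lambda\in\mathrm{NP}$, then one can take $R=O(\lambda\log|\xi|)$.*

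This is the clause–variable game [9] of a constant query PCP, repeated $O(\lambda)$ times in parallel. See [1, Chapter 11] for the PCP theorem for NEXP.

In the rest of the paper, $\delta\le1/2$ is a power of $1/2$.

**Lemma 3.** *Let $\Lambda\in\mathrm{NEXP}$. Given $\xi$ and $\delta$, one can compute in time $\mathrm{poly}(|\xi|,\log(1/\delta))$ an evidence system with the following properties.*

*(i) If $\xi\in\Lambda$, then $\mathrm{sep}(A)\ge1-\delta$ for some $A$.*

*(ii) If $\xi\notin\Lambda$, then $\mathrm{sep}(A)<\delta$ for every $A$.*

*If $\Lambda\in\mathrm{NP}$ and $\delta$ is constant, then types, messages and witnesses have length $O(\log|\xi|)$.*

*Proof.* Take the game of Proposition 2 with $2^{-\lambda}=\delta^7/16$. Let $h$ be a pairwise independent hash function on $\{1,2\}\times\{0,1\}^R\times\{0,1\}^R$ that takes the value zero with probability $p:=\delta/2^{R+1}$ at each point. A random affine map over $\mathbb F_2$ with a Toeplitz matrix has this property and uses $O(R+\log(1/\delta))$ random bits.

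A type is a pair $(\rho,h)$, and a message is a triple $(\rho',a_1,a_2)$. This message is honest if $\rho'=\rho$ and the verifier accepts it. It is forgeable if $h(i,\rho'',a_i)=0$ for some $i$ and some $\rho''$ with $\varphi_i(\rho'')=\varphi_i(\rho')$. The pair $(i,\rho'')$ is the witness.

For a set $A$ of messages and a question $\varphi$, define
$$A_i(\varphi):=\{a_i:(\rho',a_1,a_2)\in A,\ \varphi_i(\rho')=\varphi\},\qquad \Gamma(A):=\{(i,\rho,a):a\in A_i(\varphi_i(\rho))\}.$$
Then $A\cap F(\rho,h)=\varnothing$ if and only if $h$ has no zero in $\Gamma(A)$.

Let $\xi\in\Lambda$, and let $A$ be the set of the $2^R$ transcripts of a perfect strategy. Every type has an honest message in $A$, and $|\Gamma(A)|=2^{R+1}$. So (i) follows from the union bound.

Now let $\mathrm{sep}(A)\ge\delta$. The number of zeros of $h$ in $\Gamma(A)$ has mean $p|\Gamma(A)|$ and variance at most its mean. It vanishes with probability at least $\delta$, so Chebyshev's inequality gives $p|\Gamma(A)|\le1/\delta$. Equivalently,
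$$\mathbb E_\rho\big[\,|A_1(\varphi_1(\rho))|+|A_2(\varphi_2(\rho))|\,\big]\le 2/\delta^2.$$
By Markov's inequality, this sum exceeds $4/\delta^3$ with probability at most $\delta/2$. Also, with probability at least $\delta$ the set $A$ contains an accepted triple $(\rho,a_1,a_2)$.

Hence, with probability at least $\delta/2$, the two lists contain an accepted pair and the product of their sizes is at most $4/\delta^6$. Provers who answer uniformly from their lists win with probability at least $\delta^7/8>2^{-\lambda}$. Thus $\xi\in\Lambda$, which proves (ii). ∎

## 4 Encoding Evidence with Sums

### 4.1 From Circuits to Vectors

The next lemma is the core of our reductions. The vector $g$ stands for effort. Property (iii) says that, without tools, the only sums that can prove effort are encodings of honest messages.

**Lemma 4.** *Given an evidence system, one can construct in polynomial time:*

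- *a vector $g\in\mathbb Z^D$;*
- *a map $\mathrm{enc}(y)=(b,y,0)\in\mathbb Z^D$, where $b\neq0$ is a fixed vector;*
- *a list of $s$ items, each carrying a vector in $\mathbb Z^D$.*

*There are $r$ type items, some plain items, one eraser and some tools. The vector of the $i$-th type item depends only on $\theta_i$, the other vectors are fixed, and the eraser carries $-g$. Let $z(T)$ be the sum of the vectors of a set $T$ of items, and let $\Sigma(\theta)$ be the set of all such sums. For every $\theta$ the following hold.*

*(i) $\mathrm{enc}(y)\in\Sigma(\theta)$ if and only if $y\in F(\theta)$.*

*(ii) If $y\in H(\theta)$, then $\mathrm{enc}(y)=g+z(T)$ for a set $T$ of type items and plain items.*

*(iii) If $T$ contains no tool, then $g+z(T)\in\Sigma(\theta)$, or $g+z(T)=\mathrm{enc}(y)$ for some $y\in H(\theta)$.*

*Proof.* We may assume that the circuit consists of NAND gates.

**The linear system.** Introduce a $0/1$ *circuit variable* for each input, and two such variables $u,\bar u$ for each gate. The variables for the type inputs are denoted $\theta'_i$. If the gate has inputs $u',u''$, then the equation
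$$u'+u''+2u-\bar u=2$$
has exactly one solution $(u,\bar u)$, and in it $u=\mathrm{NAND}(u',u'')$. Take these equations, the equation saying that the output is $1$, and the equation $\sigma-\mu=0$ with a new integer variable $\mu$. Write each of them as two opposite inequalities. For each $i\le r$ add two variables $o_i^0,o_i^1$ and the inequalities
$$o_i^1-\theta_i'\le0,\qquad o_i^0+\theta_i'\le1,\qquad -o_i^0-o_i^1\le-1.$$
Call the resulting system $W\eta\le b$. Its inequalities add up to $0\le0$. Therefore $W\eta\le b$ implies $W\eta=b$.

**The basic items.** The coordinates of $\mathbb Z^D$ are the rows of $W$, then $\ell$ message coordinates, and finally one *lock* coordinate. The vector of a variable is its column of $W$ padded with zeros, except that $y_i$ also has a $1$ in the $i$-th message coordinate.

There is one plain item for each circuit variable, carrying its vector. The $i$-th type item carries the vector of $o_i^{\theta_i}$. Let $g$ be the vector of $\mu$. We call the type items, the plain items and the eraser *basic*.

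Let $T$ be a set of basic items and let $\mu_0\in\{0,1\}$. Then $\mu_0g+z(T)=(W\eta,y,0)$. Here $\eta$ records the chosen items, and has $\mu=\mu_0-1$ if $T$ contains the eraser and $\mu=\mu_0$ otherwise. If $W\eta=b$, then $o_i^0+o_i^1=1$ and $o_i^1=\theta'_i$. So every type item is used and $\theta'=\theta$. Moreover, $\mu=\sigma\in\{0,1\}$, and $\eta$ describes an accepting computation of $\mathcal C(\mu,\theta,y,\cdot)$.

Conversely, every accepting computation with $\sigma=\mu_0$ arises in this way from type items and plain items. This proves (ii) and the "if" part of (i).

**The tools.** Choose a polynomially bounded integer $N\ge1$ such that $N\ge|b_d|+|g_d|+\sum_v|W_{d,v}|$ for every row $d$. Let $-\nu_d$ be the sum of the negative entries of the basic items in row $d$. It does not depend on $\theta$, because $o_i^0$ and $o_i^1$ have the same negative entries. Let $J:=2N(D-1)$, and let $\mathbf 1_d$ denote a unit vector. The tools are:

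- $N$ copies of $\mathbf 1_d+\mathbf 1_{\rm lock}$ and $N$ copies of $-\mathbf 1_d+\mathbf 1_{\rm lock}$, for each coordinate $d$ other than the lock;
- $J$ copies of $\mathbf 1_{\rm lock}$;
- for each row $d$, a *key* with the vector $(b_d+1+N+\nu_d)\mathbf 1_d-J\,\mathbf 1_{\rm lock}$.

Suppose that $z(T)=\mathrm{enc}(y)$. A set containing the key of row $d$ has $d$-th coordinate at least $b_d+1$. So $T$ contains no key. Then the lock coordinate counts the tools in $T$, so $T$ consists of basic items. We get $\mu\in\{0,-1\}\cap\{0,1\}$, and hence $y\in F(\theta)$. This finishes the proof of (i).

For (iii), let $z:=g+z(T)$. If $T$ contains the eraser, then $z\in\Sigma(\theta)$. Otherwise $\mu=1$. If $z_d\le b_d$ for all rows $d$, then equality holds in all rows, and $z=\mathrm{enc}(y)$ with $y\in H(\theta)$.

So assume that $z_d\ge b_d+1$ for some row $d$. Take the key of row $d$ and all basic items with a negative entry in row $d$. Their sum has $d$-th coordinate $b_d+1+N$, which is within $N$ of $z_d$. In every other coordinate except the lock, their sum is also within $N$ of $z$, by the choice of $N$. Correct all these coordinates using at most $J$ tools of the first kind. Then bring the lock coordinate to zero using tools of the second kind. This shows that $z\in\Sigma(\theta)$. ∎

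### 4.2 From Vectors to Values

Let $\Delta\ge1$ be an integer bounding the absolute values of the entries of all vectors $z(T)$, $g+z(T)$ and $\mathrm{enc}(y)$. Let $\beta:=4\Delta+1$. For $j\ge1$ and $z\in\mathbb Z^D$ define
$$\langle z\rangle_j:=\sum_{d=1}^D z_d\,\beta^{-(j-1)D-d}.$$
Summing geometric series gives the following.

**Remark 1.** Consider the numbers $k+\sum_{j=1}^L\langle z^j\rangle_j$, where $k$ is an integer and all entries of the $z^j$ are at most $\Delta$ in absolute value. Each such number is within $1/4$ of $k$. If two such representations first differ at the digit of weight $\beta^{-p}$, where $k$ is the digit of weight $\beta^0$, then the numbers differ by more than $\beta^{-p}/2$. In particular, the number determines $k$ and all $z^j$.

Let $B:=s+1$, and let $\omega>0$ be a scale that we choose later. The *auxiliary elements of level $j$* are:

- one element of value $\omega(1+\langle z\rangle_j)>0$ for each item with vector $z$;
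- $2B$ *blanks* of value $\omega$.

Each type item takes its two values with probability $1/2$, so together the type items determine a uniformly random type. Blanks only serve to adjust the digit $k$.

## 5 Free Matroids

Let us be given an evidence system and $\delta$. Put $\omega:=\delta/(5B)$ and $V:=6B/\delta$. We use one level, and omit the index from $\langle\cdot\rangle$. The matroid is free, and its elements are the following.

- The auxiliary elements. Tools and blanks cost $1$, and the others are free.
- An *effort element* $e$ of value $V+\omega(B+\langle g\rangle)$ and cost $V-1$.
- A free *windfall* element of value $V$ with probability $1/V$, and of value $0$ otherwise.

Apart from the terms $V$, all values add up to at most $\delta$. We call the agent *lucky* if the windfall has value $V$. All random elements are free, so the agent knows $\theta$ and whether he is lucky before paying any cost.

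Given a contract $t$, we call a vector $z$ *rewarded* if
$$t\big(V+\omega(B+k+\langle z\rangle)\big)\ge V-1\quad\text{for some }k\in\{0,\dots,s\}.$$
Let $A_t$ be the set of messages $y$ such that $\mathrm{enc}(y)$ is rewarded.

**Lemma 5.** *(i) For every set $A$ of messages, $\mathrm{OPT}\ge(2-\delta)\,\mathrm{sep}(A)$.*

*(ii) For every contract $t$, $U_P(t)\le1+2\delta+\mathrm{sep}(A_t)$.*

*Proof.* (i) Pay $V-1$ for the totals $V+\omega(k+\langle\mathrm{enc}(y)\rangle)$ with $y\in A$ and $k\in\{0,\dots,4B\}$, and nothing for other totals. The paid totals lie in $(V-1,V+1)$. So the principal never loses money, and a paid total contains exactly one term $V$.

Suppose that $A$ separates $\theta$. By Remark 1 and Lemma 4(i), no set without $e$ is paid. As $e$ costs $V-1$, the agent's maximum utility is $0$. An unlucky agent can attain it with $e$ and free items, by Lemma 4(ii), and this leaves the principal at least $1$. A lucky agent can attain it with the windfall alone, and this leaves the principal $V$. Ties are broken in favor of the principal, so her utility given $\theta$ is at least $(1-1/V)+1\ge2-\delta$.

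(ii) Fix $\theta$. The welfare is at most $1+\delta$ for an unlucky agent and at most $V+2$ for a lucky one. So each of the two cases contributes at most $1+\delta$ to the principal's utility given $\theta$. It suffices to show that one of them contributes at most $\delta$ whenever $A_t$ does not separate $\theta$.

If the unlucky agent does not return $e$, or returns a tool or a blank, then his welfare is at most $\delta$ and we are done. Otherwise he returns $e$ and a set $T$ of items without tools. He is paid at least $V-1$, so $g+z(T)$ is rewarded.

We claim that some vector in $\Sigma(\theta)$ is rewarded. By Lemma 4(iii), either $g+z(T)$ is such a vector, or $A_t\cap H(\theta)\neq\varnothing$. In the latter case $A_t\cap F(\theta)\ne\varnothing$, since $\theta$ is not separated. Then Lemma 4(i) gives the claim.

Let $z(T')$ be rewarded with the digit $k$. The lucky agent can return the windfall, $T'$ and $B+k-|T'|$ blanks, a number between $1$ and $2B$. This costs at most $3B$ and earns at least $V-1$. So the principal gets at most $(V+2)-(V-1-3B)\le6B=\delta V$ from a lucky agent. This case contributes at most $\delta$. ∎

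*Proof of Theorem 1.* Membership in NEXP is Lemma 2. Fix $\delta\le\varepsilon/11$, so that $(2-\varepsilon)(1+4\delta)\le2-3\delta$. For $\Lambda\in\mathrm{NEXP}$ and an input $\xi$, apply the construction to the evidence system of Lemma 3. By Lemma 5, $\mathrm{OPT}\ge2-3\delta$ if $\xi\in\Lambda$, and $\mathrm{OPT}\le1+3\delta$ otherwise. This proves (a).

For (b), suppose that a deterministic polynomial time algorithm finds a $(2-\varepsilon)$-approximate contract $t$. Then membership in $A_t$ is decidable in polynomial time. If $\xi\in\Lambda$, then $U_P(t)\ge1+4\delta$, and so $\mathrm{sep}(A_t)\ge2\delta$ by Lemma 5(ii). If $\xi\notin\Lambda$, then $\mathrm{sep}(A_t)<\delta$. We use this gap twice.

First, let $\Lambda=\mathrm{SAT}$. Types, messages and witnesses have logarithmic length, so we can compute $\mathrm{sep}(A_t)$ by enumeration. Hence P = NP.

Second, let $\Lambda\in\mathrm{NEXP}$ be arbitrary. The statement "$A_t$ separates $\theta$" is the conjunction of an NP predicate and a coNP predicate of $(\xi,\theta)$. Since P = NP, it is decidable in polynomial time. Sampling constantly many types shows that $\Lambda\in\mathrm{BPP}$. But BPP lies in the polynomial hierarchy [14], which equals P. Thus NEXP = P, contradicting the time hierarchy theorem. ∎

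## 6 Partition Matroids

### 6.1 Construction with Many Levels

Let us be given an evidence system and an integer $L\ge2$. Let $\delta$ be the largest power of $1/2$ that is at most $1/(2L^2)$. Define
$$K:=100L^3B,\qquad M_j:=K^{L+1-j},\qquad q_j:=1/M_j,\qquad \kappa_j:=4LM_j,\qquad V:=2M_1.$$
Note that $Q:=\sum_{j=1}^Lq_j\le1/(4L)$. Each level $j=1,\dots,L$ has the following elements.

- Its auxiliary elements. Type items and plain items are free, tools and blanks cost $\kappa_j$, and the eraser costs $\kappa_{j+1}$.
- An *effort element* $e_j$ of cost $q_jV-1=q_j(V-M_j)>0$. With probability $q_j$ it *succeeds* and has value $V+\omega(jB+\langle g\rangle_j)$. Otherwise it has value $0$.

A set is independent if it contains at most one effort element. We have $n=3LB$ and $m=2$. Put $\omega:=1/(2nLB)$, so that all values apart from the terms $V$ add up to at most $1$. The construction takes time polynomial in $L$ and the size of the evidence system.

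Let $\theta^j$ be the type at level $j$, and let $\theta^{-j}$ be the list of the types at the other levels. Given a contract and all types, let $u_j$ be the maximum of payment minus auxiliary cost over the independent sets containing a successful $e_j$. Let $u_0\ge0$ be the same maximum over the sets without effort elements.

**Lemma 6.** *If $\mathrm{sep}(A)\ge1-\delta$ for some $A$, then $\mathrm{OPT}\ge L/4$.*

*Proof.* Pay $V-M_j/2$ for the totals $V+\omega(k+\langle\mathrm{enc}(y)\rangle_j)$ with $j\le L$, $y\in A$ and an integer $k\ge0$. Pay nothing for other totals. This is well defined by Remark 1, since $\mathrm{enc}(y)\neq0$. No payment exceeds its total, and $u_0=0$.

With probability at least $1-L\delta\geq 3/4$, the set $A$ separates the types at all levels. Let us condition on such types. For $j\ne i$, the level $j$ vector of a set containing $e_i$ lies in $\Sigma(\theta^j)$. By Lemma 4(i), this set does not earn the level $j$ payment. By Lemma 4(ii), a successful $e_i$ earns the level $i$ payment using free elements. Thus $u_i=V-M_i/2$, and $q_iu_i-c(e_i)=1/2>0$.

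So the agent keeps probing effort elements at least until one succeeds. With probability at least $q_i(1-Q)$, the element $e_i$ is the only one that succeeds. In this event the agent finds and returns it, and the principal keeps at least $M_i/2$. Therefore $\mathrm{OPT}\ge\frac34(1-Q)\frac L2\ge L/4$. ∎

Now fix an arbitrary contract $t$. Given $j$ and $\theta^{-j}$, we call a vector $z$ *rewarded at level $j$* if
$$t\big(V+\omega(jB+k+\langle z\rangle_j)+X(T')\big)-c(T')\ \ge\ V-M_j \tag{1}$$
for some $k\in\{0,\dots,s\}$ and some set $T'$ of auxiliary elements of levels other than $j$, each of cost less than $\kappa_j$. Let $A_t(j,\theta^{-j})$ be the set of messages $y$ such that $\mathrm{enc}(y)$ is rewarded at level $j$. Crucially, this set does not depend on $\theta^j$.

The next lemma shows that rewarding a forgeable vector at one level gives away almost all the surplus of all earlier levels.

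**Lemma 7.** *If some vector in $\Sigma(\theta^j)$ is rewarded at level $j$, then $q_iu_i-c(e_i)\ge1-1/(4L)$ for every $i<j$.*

*Proof.* Let $z=z(T'')$ satisfy (1) with $k$ and $T'$, where $T''$ is a set of items of level $j$. Together with a successful $e_i$, return $T'$, $T''$, the eraser of level $i$, and
$$(j-i)B+k-|T''|-1$$
blanks from the levels $i+1,\dots,j$. This number lies between $0$ and $2(j-i)B$, so there are enough blanks. The eraser and these blanks cost at least $\kappa_j$ each, so they are not in $T'$.

The eraser cancels the term $\langle g\rangle_i$ in the value of $e_i$. Hence the total is exactly the one in (1). Outside $T'$ we used at most $3LB$ auxiliary elements, each of cost at most $\kappa_{i+1}$. So $u_i\ge V-M_j-3LB\kappa_{i+1}$, and
$$q_iu_i-c(e_i)\ \ge\ 1-q_i(M_j+3LB\kappa_{i+1})\ \ge\ 1-\frac{1+12L^2B}{K}\ \ge\ 1-\frac1{4L}.\qquad ∎$$

**Lemma 8.** *If $U_P(t)>4$, then $\mathrm{sep}(A_t(j,\theta^{-j}))>\delta$ for some $j$ and $\theta^{-j}$.*

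*Proof.* Suppose that all these sets have $\mathrm{sep}$ at most $\delta$. Call a list of types *exceptional* if $A_t(j,\theta^{-j})$ separates $\theta^j$ for some $j$. The types are independent, so this has probability at most $L\delta$.

Condition on the types. Probing an effort element adds an expected $q_iV$ through the term $V$ and costs $q_iV-1$. Therefore
$$\text{welfare}\ \le\ 1+\sum_{i=1}^L\Pr[e_i\text{ is probed}]-\mathbb E[\text{auxiliary cost}]\ \le\ L+1. \tag{2}$$
We show that the principal's utility is at most $3$ if the types are not exceptional. Then $U_P(t)\le3+L\delta(L+1)\le4$, a contradiction.

Let $P$ be the set of indices of the effort elements that the agent probes when all of them fail. Any other effort element is probed with probability at most $Q$. So by (2), the welfare is at most $|P|+5/4$. We may thus assume that $P\ne\varnothing$. Let $j:=\max P$.

**Step 1: the agent profits from $e_j$.** At the moment of probing $e_j$, the agent could instead simulate the probe with a private coin. Whenever he would return a simulated success of $e_j$, he returns a set attaining $u_0$. This saves $c(e_j)>0$ and loses at most $q_j(u_j-u_0)^+$ in expectation. His strategy is optimal, so
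$$u_j\ \ge\ u_0+c(e_j)/q_j\ =\ u_0+V-M_j.$$
Consider the event that $e_j$ is the only effort element that succeeds. It has probability at least $q_j(1-Q)$. In this event the agent probes $e_j$. Since $u_j>u_0$, he returns it together with a set $T$ of auxiliary elements attaining $u_j\ge V-M_j$.

**Step 2: expensive elements destroy the welfare.** If $T$ has an element of cost at least $\kappa_j$, then the expected auxiliary cost is at least $q_j(1-Q)\kappa_j\ge2L$. By (2) the welfare is negative, and we are done. So assume that all elements of $T$ cost less than $\kappa_j$. Then the level $j$ part $T_j$ of $T$ has no tools and no blanks. Moreover, $g+z(T_j)$ is rewarded at level $j$, with $k=|T_j|$ and $T'=T\setminus T_j$.

**Step 3: the earlier levels collect a rent.** By Lemma 4(iii), either $g+z(T_j)\in\Sigma(\theta^j)$, or $A_t(j,\theta^{-j})$ meets $H(\theta^j)$. In the latter case it also meets $F(\theta^j)$, because the types are not exceptional. In both cases, using Lemma 4(i), some vector in $\Sigma(\theta^j)$ is rewarded at level $j$.

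The agent could probe the elements $e_i$ with $i\in P\setminus\{j\}$ until the first success, and then collect $u_i$. Each of them is reached with probability at least $1-Q$. By Lemma 7, his optimal utility is therefore at least $(|P|-1)(1-1/(4L))^2$. Hence the principal's utility is at most
$$|P|+\frac54-(|P|-1)\Big(1-\frac1{2L}\Big)\ \le\ 3.\qquad ∎$$

### 6.2 Hardness of Approximation

*Proof of Theorem 2.* Let $\Lambda\in\mathrm{NEXP}$. Given $\xi$ and $L$, apply the construction to the evidence system of Lemma 3. By Lemmas 6 and 8, $\mathrm{OPT}\ge L/4$ if $\xi\in\Lambda$, and $\mathrm{OPT}\le4$ otherwise. The gap is
$$L/16=n/(48B).$$
There is a constant $c$, depending only on $\Lambda$, such that $B\le(|\xi|\log L)^c$ for long inputs.

For (a), take $L:=|\xi|^{c'}$ with an integer constant $c'>3c/\varepsilon$. The reduction takes polynomial time. For long inputs we have $48B<L^\varepsilon\le n^\varepsilon$, so the gap exceeds $n^{1-\varepsilon}$.

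For (b), use the time hierarchy theorem to fix a language $\Lambda$ that is decidable in deterministic time $2^{2|\xi|}$ but not in time $2^{|\xi|}$. Take $L:=2^{\lceil\sqrt{|\xi|}\rceil}$. Then $B\le|\xi|^{2c}\le(\log n)^{4c}$, so the gap exceeds $n/(\log n)^{C}$ for $C:=4c+1$ and long inputs. The instance is constructed in time $2^{O(\sqrt{|\xi|})}$. A deterministic polynomial time algorithm with this approximation factor would decide $\Lambda$ in time $2^{O(\sqrt{|\xi|})}$, a contradiction. ∎

### 6.3 Size of Approximately Optimal Contracts

*Proof of Theorem 3.* (a) Consider the evidence system whose messages consist of an $r$-bit string followed by two more bits, and in which
$$H(\theta):=\{(\theta,01)\},\qquad F(\theta):=\{(\theta',00),(\theta',10):\theta'\in\{0,1\}^r\}.$$
It has size $O(r)$, and the set of all messages ending in $01$ separates every type. Let $L$ be a large enough constant power of $r$, so that $L/16>n^{1-\varepsilon}$. By Lemma 6, every $n^{1-\varepsilon}$-approximate contract $t$ has $U_P(t)>4$. By Lemma 8, some set $A_t(j,\theta^{-j})$ contains no message ending in $00$ or $10$, and contains $(\theta,01)$ for more than $\delta2^r$ strings $\theta$.

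For each such $\theta$, fix $k$ and $T'$ for which $\mathrm{enc}(\theta,01)$ satisfies (1). Let $x_\theta^-<x_\theta<x_\theta^+$ be the totals in (1) for this $k$ and $T'$ and for the messages $(\theta,00)$, $(\theta,01)$, $(\theta,10)$. Inequality (1) holds for $x_\theta$ and fails for the other two totals. Thus $t(x_\theta)>\max\{t(x_\theta^-),t(x_\theta^+)\}$, and $t$ is not monotone on $[x_\theta^-,x_\theta^+]$.

Let $\beta^{-p}$ be the weight of the $r$-th message bit at level $j$. By Remark 1, the totals $x_\theta$ for different $\theta$ are more than $\omega\beta^{-p}/2$ apart. On the other hand, $|x^\pm_\theta-x_\theta|\le\omega\beta^{-p-1}<\omega\beta^{-p}/4$. So these intervals are pairwise disjoint, and $t$ needs more than $\delta2^r$ monotone pieces. Both $n$ and $1/\delta$ are polynomial in $r$, which gives the bound.

(b) Let $\Lambda\in\mathrm{NEXP}$, and consider the instance built from $\xi$ in the proof of Theorem 2(a). Payments for unattainable totals do not affect any utility. So we may regard each circuit as defining a contract on all totals, with payment zero where its input or output is malformed.

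We claim that $\xi\in\Lambda$ if and only if there are a circuit $t$ of the assumed polynomial size, a level $j$ and types $\theta^{-j}$ with $\mathrm{sep}(A_t(j,\theta^{-j}))>\delta$. If $\xi\in\Lambda$, then an $n^{1-\varepsilon}$-approximate contract has utility above $4$, and Lemma 8 applies. If $\xi\notin\Lambda$, then no set of messages has $\mathrm{sep}$ above $\delta$.

The condition in the claim only involves enumerating and counting strings of polynomial length and evaluating (1). So it can be checked in polynomial space, and NEXP = PSPACE. ∎

## 7 Other Classes of Contracts

The hardness comes from the fact that the principal sees only a sum. Suppose that she could see the returned elements and their values. Then she could pay $\sum_{i\in I}(X_i-\tau_i)^+$, where $\mathbb E[(X_i-\tau_i)^+]=c_i$. No probe would earn more than its cost in expectation. The welfare maximizing policy of [17] returns every probed element with $X_i>\tau_i$, so it would give the agent utility exactly zero. The principal would thus obtain the optimal welfare. This is the argument of [13] applied to matroids.

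Our reductions use contracts that are not monotone, and they use the agent's right to withhold probed elements. They do not settle the complexity of the best monotone contract. For free matroids, we also leave open where between $2$ and $n$ the best polynomial time approximation factor lies.
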